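# Kikuchi Regions Are Asymptotically Exact Only on Hyperfinite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kikuchi method approximates the free energy and the marginals of a product distribution by a minimization over locally consistent beliefs on a collection of regions. Pakzad and Anantharam related its exactness to the absence of loops in a minimal graphical representation of the regions, that is, to the existence of a junction tree. The method is used, however, where no junction tree of manageable size exists, in the expectation that larger regions will make the error per variable small.

In this paper we determine the bounded-degree interaction graphs on which this expectation is met. Regions of bounded size achieve an arbitrarily small error per variable, for all binary pairwise models, if and only if the graph can be put on a junction tree with regions of bounded size after an arbitrarily small fraction of the variables is deleted. Our main contribution is the converse, which holds graph by graph. Suppose that $\varepsilon N$ edges must be removed to break a graph on $N$ vertices into pieces of size $K$. Then a single Ising model on that graph defeats, at low temperature, every collection of regions of size up to a power of $K$, with any overcounting factors. The error per variable, relative to the strength of the interaction, is at least polynomial in $\varepsilon$. The proof shows that every such graph has a subgraph with linearly many independent loops and no short ones.

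## 1 Background

Let $G=(V,\mathcal E)$ be a simple graph with $N$ vertices and maximum degree at most $D$, where $D\ge2$. Attach a spin $x_v\in\{-1,1\}$ to each vertex. A *model of strength $\beta$* on $G$ is a collection of edge energies with $0\le E_e(\mathbf x_e)\le\beta$. Its Boltzmann distribution and free energy are

$$B(\mathbf x):=\frac1Z\exp\Big(-\sum_{e\in\mathcal E}E_e(\mathbf x_e)\Big),\qquad F_0:=-\ln Z. \tag{1}$$

Writing $S$ for entropy and $\pi_e$ for the marginal of $\pi$ on $e$, one has

$$F_0=\min_\pi\Big(\sum_e\langle E_e,\pi_e\rangle-S(\pi)\Big), \tag{2}$$

where $\pi$ ranges over all distributions on configurations. Kikuchi's method [11] replaces (2) by a problem involving only small sets of variables, called regions. The generalized belief propagation algorithms of [21] search for stationary points of that problem.

Pakzad and Anantharam [15] associate a minimal graph $S_R$ with a collection $R$ of regions, and connect exactness of the method with $S_R$ being loop-free. For the constraint set, the junction tree criterion goes back to Vorob'ev [19]. The discussion in [15] also raises the question of how close the approximation comes when loops are present.

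Affirmative answers are known for several kinds of graphs. Schlijper [18] treats translation-invariant models on two-dimensional lattices. Jung and Shah [10] treat graphs that can be cut into small pieces, and [16], [9] treat dense models. At zero temperature, taking all sets of at most $k$ variables as regions gives the Sherali–Adams relaxation. Romero, Wrochna and Živný [17] prove that it converges under a general structural condition, and suggest that their condition might be necessary for any approximation scheme.

In the other direction, [6] and [4] give binary models on which the Sherali–Adams relaxation has an error proportional to $N$. Their graphs are chosen to be locally tree-like. This leaves open the case for which Kikuchi regions were designed, that of a given graph with many short loops. Lower bounds on *exact* inference do not settle it, since they need not give an error proportional to $N$. We settle it for all graphs of bounded degree in Theorem 7 and Corollary 9.

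## 2 Kikuchi Approximation and Its Worst-Case Error

Let $R$ be a collection of nonempty subsets of $V$ such that each edge $e$ lies in a designated region $r(e)\in R$. Let $\Delta_R^K$ be the set of collections $b=\{b_r,\ r\in R\}$ of distributions in which $b_t$ is the marginal of $b_r$ whenever $t\subset r$. Write $b_e$ for the marginal of $b_{r(e)}$ on $e$. Given real numbers $c_r$, define

$$S^K(b):=\sum_{r\in R}c_rS(b_r),\qquad F_0^K:=\min_{b\in\Delta_R^K}\Big(\sum_e\langle E_e,b_e\rangle-S^K(b)\Big). \tag{3}$$

The usual overcounting factors are determined by

$$c_r=1-\sum_{s\in R:\ s\supsetneq r}c_s. \tag{4}$$

Our upper bound uses (4), and our lower bounds hold for arbitrary $c_r$.

**Definition 1.** The pair $(R,c)$ is an *approximation of size $k$* if all its regions have at most $k$ elements. The *worst-case error* at size $k\ge2$ is

$$\operatorname{err}_k(G):=\inf_{(R,c)}\ \sup\ \frac{|F_0-F_0^K|}{\beta N}.$$

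The infimum is over approximations of size $k$, and the supremum is over all $\beta>0$ and all models of strength $\beta$.

We measure how far pseudo-marginals are from being true marginals by

$$\operatorname{dist}(b):=\frac1N\min_\pi\sum_{e\in\mathcal E}\|b_e-\pi_e\|_{TV}.$$

In particular, $\operatorname{dist}(b)$ is a lower bound on the error of $b$ as an estimate of the edge marginals of $B$.

To say at which temperatures an approximation fails, we need the range of its entropy:

$$s_-:=-\frac1N\min_{\Delta_R^K}S^K,\qquad s_+:=\frac1N\max_{\Delta_R^K}S^K.$$

Both numbers are finite and nonnegative, and neither depends on the model. Two cases are worth noting.

First, suppose that (4) holds and each variable lies in at most $M$ regions. Expanding (4) as a signed count of chains gives $|c_r|\le2^M$. Hence $s_\pm\le M2^M\ln2$, independently of $N$.

Secondly, suppose that the convexity condition of [15, Theorem 1] holds, so that the $c_r$ have nonnegative sum over every upward closed subcollection of $R$. For $b\in\Delta_R^K$ the set $\{r:S(b_r)>t\}$ is upward closed. Therefore

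$$S^K(b)=\int_0^\infty\sum_{r:\,S(b_r)>t}c_r\,dt\ \ge\ 0, \tag{5}$$

and $s_-=0$ however large the regions are.

## 3 A Class of Nearly Loop-Free Collections of Regions

**Definition 2.** For a positive integer $K$, let $\varphi_K(G)N$ be the least number of edges whose removal leaves only components with at most $K$ vertices. Following [5], a class $\mathcal G$ of graphs is *hyperfinite* if $\sup_{G\in\mathcal G}\varphi_K(G)\to0$ as $K\to\infty$.

Boxes in a lattice of fixed dimension form a hyperfinite class, as do planar graphs of bounded degree. On such graphs a very simple choice of regions succeeds. The following is the familiar cutting argument (cf. [10]), put in Kikuchi form.

**Proposition 1.** *For each $k\ge2$ there is an approximation of size $k$, with factors (4) and with $R$ closed under nonempty intersections, such that*

$$|F_0-F_0^K|\le\beta\varphi_k(G)N$$

*for every model of strength $\beta$. Further, $\operatorname{dist}(b)\le\varphi_k(G)$ for every $b\in\Delta_R^K$.*

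*Proof.* Partition $V$ into blocks of size at most $k$ with $\varphi_k(G)N$ crossing edges. Let $R$ consist of the blocks, the crossing edges, and the single endpoints of the crossing edges. Then (4) gives

$$S^K(b)=\sum_{\text{blocks }r}S(b_r)-\sum_{\text{crossing }e}I(b_e),$$

where $I\ge0$ is mutual information.

Let $F'$ be the free energy of the model with the crossing energies set to zero. By (2), applied in each block, $F_0^K\ge F'$. Taking the Boltzmann distribution in each block and product beliefs on the crossing edges gives $F_0^K\le F'+\beta\varphi_k(G)N$. By (1), $F_0$ lies in the same interval.

For the last claim, take $\pi$ to be the product of the block beliefs. ∎

This choice makes no attempt to account for loops that pass through several blocks. The rest of the paper shows that, in the worst case, no other choice does more than polynomially better.

## 4 Random Forests and Long Loops

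In this section and the next we assume that $\varphi_K(G)\ge\varepsilon$, where $0<\varepsilon\le1$, and we put

$$u:=8D/\varepsilon\ \ge16,\qquad\lambda:=\varepsilon^2/(8D).$$

Our aim is to find a subgraph of $G$ that has many loops, all of them long.

This is a finite relative of the theorem of Gaboriau and Lyons [7] and of its extension in [3]. For finite expanders, Kun [12] finds graphs of large girth whose edges are short paths of $G$. Benjamini, Fraczyk and Kun [1] find actual subgraphs when the expansion is large. We need an actual subgraph, since a binary spin cannot serve several paths at once, and we have only weak expansion of small sets. Our starting point is an idea from [2], which is to add a few random edges to a wired spanning forest and control the result by random walk estimates.

We first pass to a part of $G$ in which random walks spread. The estimate is of the spectral profile type (see [8]).

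**Lemma 2.** *There is a set $W\subseteq V$ with $n:=|W|\ge8N/u$ such that every $X\subseteq W$ with $|X|\le K$ has at least $\varepsilon|X|/2$ edges to $W\setminus X$. Let $\Lambda$ be the Laplacian of the induced graph $G[W]$, let $\kappa>0$, and put $\Gamma:=(\kappa I+\Lambda)^{-1}$. Then*

$$\Gamma^j(v,v)\le\lambda^{-j}+\frac2K\,\kappa^{-j}\qquad(v\in W,\ j\ge1). \tag{6}$$

*Proof.* Start with $W=V$. As long as some $X\subseteq W$ violates the expansion requirement, remove it from $W$. This cuts at most $\varepsilon N/2$ edges in all. Cutting also the at most $Dn/2$ edges inside the final $W$ leaves components of size at most $K$. Thus $\varepsilon N\le\varepsilon N/2+Dn/2$, which gives $n\ge\varepsilon N/D=8N/u$.

Let $\psi\ge0$ be supported on at most $K$ points of $W$. Expansion of the level sets of $\psi^2$, followed by Cauchy–Schwarz, gives

$$\frac\varepsilon2\|\psi\|^2\le\sum_{vw\in\mathcal E(G[W])}|\psi(v)^2-\psi(w)^2|\le\langle\psi,\Lambda\psi\rangle^{1/2}\sqrt{2D}\,\|\psi\|.$$

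Hence $\langle\psi,\Lambda\psi\rangle\ge\lambda\|\psi\|^2$. For a probability vector $f$ on $W$ we may take $\psi=(f-1/K)_+$, which satisfies $\psi^2\ge f^2-2f/K$. This yields

$$\langle f,\Lambda f\rangle\ge\langle\psi,\Lambda\psi\rangle\ge\lambda\big(\|f\|^2-2/K\big).$$

Apply this to $f=e^{-t\Lambda}\mathbf 1_v$. The function $y(t):=\|f\|^2=e^{-2t\Lambda}(v,v)$ satisfies $y(0)=1$ and $y'\le-2\lambda(y-2/K)$. It follows that $e^{-t\Lambda}(v,v)\le e^{-\lambda t}+2/K$. Now (6) follows from

$$\Gamma^j=\int_0^\infty\frac{t^{j-1}}{(j-1)!}\,e^{-\kappa t}e^{-t\Lambda}\,dt.\qquad∎$$

Fix $0<\kappa\le1$. Give the edges of $G[W]$ conductance $1$, and join every vertex of $W$ to a new vertex $o$ by an edge of conductance $\kappa$. Choose a spanning tree of this network with probability proportional to the product of its conductances. Deleting $o$ leaves a random spanning forest $\mathcal F$ of $G[W]$.

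We use two standard facts (see [13, Chapter 4]).

- *Kirchhoff's formula.* An edge belongs to the tree with probability equal to its conductance times the effective resistance between its ends. For the edge $vo$ this is $\kappa\Gamma(v,v)$.
- *Wilson's algorithm* [20]. The tree can be generated by starting from $\{o\}$ and treating the other vertices in any fixed order. From each vertex one runs an independent network random walk until it hits the current tree, and adds the loop-erased path as a new branch.

**Lemma 3.** *Let $v_1,w_1,\dots,v_\ell,w_\ell\in W$. The probability that $\mathcal F$ has distinct trees $T_1,\dots,T_\ell$ with $v_i,w_i\in T_i$ for all $i$ is at most*

$$\prod_{i=1}^\ell4D^2\,\Gamma^2(v_i,w_i).$$

*Proof.* Take $2\ell$ independent walks from these points, each continued until it reaches $o$. Use their initial segments in Wilson's algorithm, in the order $v_1,w_1,\dots,v_\ell,w_\ell$.

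On the event in question, the branch from $v_i$ reaches $o$ without meeting an earlier branch in $W$. The walk from $w_i$ must then hit that branch at a vertex of $W$. So for each $i$, the walks from $v_i$ and $w_i$ visit a common vertex of $W$. These $\ell$ events are independent.

The expected number of visits to $z$ by the walk from $v$ is $\Gamma(v,z)(\deg_Wz+\kappa)\le2D\,\Gamma(v,z)$. Hence the $i$th event has probability at most

$$4D^2\sum_z\Gamma(v_i,z)\Gamma(w_i,z)=4D^2\,\Gamma^2(v_i,w_i).\qquad∎$$

**Definition 3.** A *skeleton* of $G$ is a family of vertex-disjoint trees in $G$, together with a set of edges of $G$, called *links*, each joining two different trees. Its *quotient* is the multigraph whose vertices are the trees and whose edges are the links. Two parallel links count as a loop of length $2$.

**Proposition 4.** *Let $g\ge2$ be an integer with $K\ge u^{33g}$. Then $G$ has a skeleton with $h$ trees and $m$ links such that*

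$$m\ge16h+u^{-11}N, \tag{7}$$

*and whose quotient has no loop of length at most $g$.*

*Proof.* Put

$$\mu:=\tfrac12u^{-10},\qquad p:=64\mu/\varepsilon,\qquad\kappa:=\lambda\mu/32,\qquad a:=8D^3p/\lambda^2.$$

Substitution gives $a=\frac12u^{-5}$ and $\kappa=Du^{-12}/8$. Consequently

$$2a^2=\mu,\qquad8D^3p\le1,\qquad u^{-13}\le\kappa\le\min\Big(\frac\mu{64},\frac1{8D}\Big),\qquad K\ge\kappa^{-2g-1}.$$

Take the trees of $\mathcal F$. Make each edge of $G[W]$ that joins two different trees a link, independently with probability $p$. We estimate three expectations.

*The number of trees.* Each tree is attached to $o$ by exactly one edge. By Kirchhoff's formula and (6),

$$\mathbb E\,h=\kappa\operatorname{tr}\Gamma\le n\Big(\frac\kappa\lambda+\frac2K\Big)\le\frac{\mu n}{16}.$$

*The number $m_0$ of links.* The rows of $\Gamma$ sum to $1/\kappa$. By Lemma 3 with $\ell=1$, the tree containing a given vertex has expected size at most $4D^2/\kappa^2$. It therefore has more than $K$ vertices with probability at most $4D^2\kappa^3\le1/2$.

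So on average at least $n/2$ vertices lie in trees of size at most $K$. These trees expand by Lemma 2, and an edge leaves at most two of them. The expected number of edges joining different trees is thus at least $\varepsilon n/8$, and

$$\mathbb E\,m_0\ge p\varepsilon n/8=8\mu n.$$

*The number $C_\ell$ of loops of length $\ell\ge2$ in the quotient.* Such a loop gives vertices $v_i,w_i$ as in Lemma 3, together with $\ell$ distinct links $w_iv_{i+1}$, with indices taken modulo $\ell$. If $A$ is the adjacency matrix of $G[W]$, it follows that

$$\mathbb E\,C_\ell\le(4D^2p)^\ell\operatorname{tr}\big((\Gamma^2A)^\ell\big).$$

The matrix $\Gamma$ has nonnegative entries, and $\Gamma A=\Gamma\operatorname{diag}(\deg_W+\kappa)-I\le2D\,\Gamma$ entrywise. By (6),

$$\mathbb E\,C_\ell\le(8D^3p)^\ell\operatorname{tr}\Gamma^{2\ell}\le n\Big(a^\ell+\frac2K\kappa^{-2\ell}\Big).$$

Summing over $2\le\ell\le g$ gives at most $n(2a^2+4\kappa)\le2\mu n$.

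Together these estimates give

$$\mathbb E\Big[m_0-\sum_{\ell=2}^gC_\ell-16h\Big]\ge5\mu n\ge u^{-11}N.$$

Fix an outcome in which the bracket is at least $u^{-11}N$, and delete one link from each loop of length at most $g$. ∎

Note that the density of links in (7) does not decrease as $g$ grows. This is what will make the error independent of the size of the regions.

## 5 Frustration and Pseudo-Marginals

Take a skeleton as in Proposition 4. Give each tree edge the sign $\sigma_e=1$ and each link a sign $\sigma_e\in\{-1,1\}$. A configuration *violates* a skeleton edge $e=vw$ if $x_vx_w\ne\sigma_e$. The *signed model* of strength $\beta$ charges energy $\beta$ for each violated skeleton edge, and nothing on the other edges of $G$. It is an Ising model without external field. Put

$$\tau:=\frac1{416\ln u},\qquad\delta:=u^{-14}.$$

Since $832\ln u\le u^3$ for $u\ge16$, inequality (7) gives

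$$\tau m/2\ge\delta N. \tag{8}$$

**Lemma 5.** *Choose the signs of the links independently and uniformly. With probability at least $1/2$, every configuration violates at least $\tau m$ skeleton edges.*

*Proof.* A configuration on the skeleton is determined by one spin in each tree and the set of violated tree edges. Put $z=u^{-13}$. The number of configurations violating at most $\tau m$ tree edges is at most

$$2^h\sum_{j\le\tau m}\binom Nj\le2^hz^{-\tau m}(1+z)^N\le2^he^{m/32}e^{m/32},$$

because $zN\le u^{-2}m$ by (7).

By Hoeffding's inequality, a fixed configuration violates fewer than $m/4$ links with probability at most $e^{-m/8}$. As $\tau<1/4$, the conclusion fails with probability at most $2^he^{-m/16}\le(2/e)^h$. The quotient is a simple graph with at least $16h$ edges, so $h\ge33$ and this probability is below $1/2$. ∎

Small regions cannot detect this frustration. To show this we use the Gaussian construction of Charikar, Makarychev and Makarychev [4], with a direct proof that requires only large girth.

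**Lemma 6.** *Let $k\ge2$, $0<\eta<1$ and $L:=\lceil(2/\eta)\ln(6k^4/\eta^3)\rceil$. Let $H$ be a graph with arbitrary edge signs and no loop of length at most $2L$. Then there are spin distributions $b_X$, one for each set $X$ of at most $k$ vertices, which are consistent under marginalization and violate each edge with probability at most $\sqrt\eta$.*

*Proof.* Put $\theta=1-\eta$. The sign of a walk is the product of the signs of its edges. Any two vertices are joined by at most one non-backtracking walk of length at most $L$, because the union of two such walks has at most $2L$ edges and is therefore a forest. If this walk exists and has length $t$, let $M(v,w)$ be $\theta^t$ times its sign. Otherwise let $M(v,w)=0$. In particular $M(v,v)=1$.

We claim that $M+\eta I$ is positive semidefinite on every set $X$ of at most $k$ vertices.

Let $H_X$ be the union of $X$ and all paths of length at most $L$ between its members. It has at most $\nu:=k^2L$ vertices. Since $L^2e^{-\eta L/2}\le3/\eta^2$, the choice of $L$ gives $\nu^2\theta^L\le\eta/2$.

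Let $A_t(v,w)$ be the sum of the signs of the non-backtracking walks of length $t$ from $v$ to $w$ in $H_X$. Then $\sum_{t\le L}\theta^tA_t$ agrees with $M$ on $X\times X$.

A non-backtracking walk from $v$ with length in $(jL,(j+1)L]$ is determined by its positions at times $L,2L,\dots,jL$ and its last vertex. There are thus at most $\nu^{j+1}$ such walks. The absolute row sums of $\sum_{t>L}\theta^tA_t$ are therefore at most

$$\sum_{j\ge1}\nu^{j+1}\theta^{jL}\le\sum_{j\ge1}(\eta/2)^j\le\eta. \tag{9}$$

The same bound shows that $Q(s):=\sum_{t\ge0}s^tA_t$ converges uniformly on $[0,\theta]$.

Let $P$ be the diagonal matrix of degrees of $H_X$. Extending a walk by one step gives $A_1^2=A_2+P$, and $A_tA_1=A_{t+1}+A_{t-1}(P-I)$ for $t\ge2$. Hence

$$Q(s)\big(I-sA_1+s^2(P-I)\big)=(1-s^2)I.$$

So the symmetric matrix $Q(s)$ is nonsingular throughout $[0,\theta]$. Since $Q(0)=I$, continuity shows that $Q(\theta)$ is positive definite. By (9), its restriction to $X$ differs from that of $M$ by a symmetric matrix of norm at most $\eta$. This proves the claim.

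Let $b_X$ be the law of the signs of a centered Gaussian vector on $X$ with covariance $M+\eta I$. The covariances do not depend on $X$, so these laws are consistent. An edge is violated with probability $\alpha/\pi$, where $\alpha\in[0,\pi]$ satisfies $\cos\alpha=(1-\eta)/(1+\eta)$. Finally, $2\alpha^2/\pi^2\le1-\cos\alpha\le2\eta$. ∎

## 6 Accuracy of the Approximation on a Given Graph

We can now prove the converse to Proposition 1.

**Theorem 7.** *(Error of Kikuchi approximations) There is an absolute constant $C$ with the following property. Let $G$ have maximum degree at most $D$, let $0<\varepsilon\le1$ and $k\ge2$, and put $u=8D/\varepsilon$ and $\delta=u^{-14}$. Suppose that*

$$\varphi_K(G)\ge\varepsilon\quad\text{for some}\quad K\ge(k\ln u)^{C(\ln u)^3}.$$

*Then $G$ has a signed skeleton such that the following hold for every approximation $(R,c)$ of size $k$ and every $\beta>0$.*

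*A) Some $b\in\Delta_R^K$ has $\operatorname{dist}(b)\ge\delta$.*

*B) The signed model of strength $\beta$ satisfies*

$$F_0-F_0^K\ge(\delta\beta-\ln2-s_-)N.$$

*C) For this model, every minimizer $b^*$ of (3) satisfies*

$$\operatorname{dist}(b^*)\ge\delta-\frac{s_-+s_+}\beta.$$

*In particular,*

$$\Big(\frac\varepsilon{8D}\Big)^{14}\le\operatorname{err}_k(G)\le\varphi_k(G). \tag{10}$$

*Proof.* Take $\eta=\tau^2/4$ in Lemma 6, and put $g=2L$. Then $g=O\big((\ln u)^2\ln(k\ln u)\big)$ with an absolute constant, so $K\ge u^{33g}$ if $C$ is large enough. Take a skeleton from Proposition 4, and signs for which the conclusion of Lemma 5 holds.

For a collection of edge beliefs write

$$U(b):=\sum_{e=vw\text{ in the skeleton}}b_e(x_vx_w\ne\sigma_e).$$

Every true distribution $\pi$ has $U(\pi)\ge\tau m$. Hence

$$N\operatorname{dist}(b)\ge\tau m-U(b),\qquad F_0\ge\beta\tau m-N\ln2. \tag{11}$$

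Now apply Lemma 6 to the quotient. For a region $r$, let $X$ be the set of trees that meet $r$, so that $|X|\le k$. Sample spins for these trees from $b_X$. Give each vertex of $r$ the spin of its tree, or the spin $1$ if it lies in no tree. Let $b_r$ be the resulting distribution.

These distributions are consistent, so $b\in\Delta_R^K$. They never violate a tree edge, and they violate each link with probability at most $\tau/2$. Thus $U(b)\le\tau m/2$, and

$$F_0^K\le\beta\tau m/2+s_-N. \tag{12}$$

Parts A) and B) now follow from (8), (11) and (12).

A minimizer satisfies $\beta U(b^*)-s_+N\le F_0^K$. By (12), $U(b^*)\le\tau m/2+(s_-+s_+)N/\beta$, and (11) gives C).

Letting $\beta\to\infty$ in B) gives the lower bound in (10). The upper bound is Proposition 1. ∎

For example, let $G$ be any bounded-degree expander, in the sense that every set $X$ of at most $N/2$ vertices has at least $2\varepsilon|X|$ outgoing edges. Then $\varphi_{\lfloor N/2\rfloor}(G)\ge\varepsilon$. For large $N$ the error therefore stays bounded away from zero for regions of size up to $N^\gamma$, where $\gamma=\gamma(\varepsilon,D)>0$, whatever the structure of the short loops of $G$.

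For approximations that satisfy the convexity condition of [15], inequality (5) shows that B) gives an error of at least $N$ already at $\beta=2/\delta$. This temperature does not depend on the regions. The same temperature defeats iterative algorithms that are stopped after a bounded time, with or without convexity.

**Definition 4.** An *estimator of order $g$* is a finite sum of real functions, each of which depends on at most $g$ of the edge energies. The functions may depend on $G$ and $\beta$ in any way.

Consider a fixed number of parallel iterations of generalized belief propagation, started from fixed messages, on regions of bounded size with each variable in boundedly many regions. The objective of (3) at the resulting beliefs is an estimator of bounded order. This is so whether the messages pass along the Hasse diagram or along the minimal graph $S_R$. A cluster expansion truncated at a fixed order is another example.

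**Proposition 8.** *Suppose that $\varphi_K(G)\ge\varepsilon$, $g\ge2$ and $K\ge u^{33g}$. Then every estimator of order $g$ differs from $F_0$ by at least $(\delta\beta-\ln2)N/2$ on some model of strength $\beta$.*

*Proof.* Take a skeleton from Proposition 4, and consider two random signed models.

In the first, the signs of the links are independent and uniform. Energies are nonnegative, so Lemma 5 and (8) give

$$\mathbb E\,F_0\ge\beta\tau m/2-N\ln2\ge(\delta\beta-\ln2)N.$$

In the second, choose an independent uniform spin for each tree, and give each link the product of the spins at its ends. Some configuration then has zero energy, so $F_0\le0$.

Any set of at most $g$ links forms a forest in the quotient. Its signs are therefore independent and uniform in both models. The estimator thus has the same expectation in both, and its error must be at least half the difference between the two values of $\mathbb E\,F_0$. ∎

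Combining these results gives the asymptotic counterpart of the exactness criterion in [15].

**Corollary 9.** *For a class $\mathcal G$ of graphs of bounded degree, the following are equivalent.*

1. *$\mathcal G$ is hyperfinite.*
2. *For every $\eta>0$ there is $k$ such that each $G\in\mathcal G$, after deletion of at most $\eta N$ vertices, has its vertices and edges covered by regions of size at most $k$ that can be put on a junction tree.*
3. *$\sup_{G\in\mathcal G}\operatorname{err}_k(G)\to0$ as $k\to\infty$.*
4. *For every $\eta>0$ there is $k$ such that each $G\in\mathcal G$ has an approximation of size $k$ with $\operatorname{dist}(b)\le\eta$ for all $b\in\Delta_R^K$.*
5. *For all $\eta,\beta>0$ there is $g$ such that each $G\in\mathcal G$ has an estimator of order $g$ that is within $\eta N$ of $F_0$ on all models of strength $\beta$.*
6. *For every $\eta>0$ there is $g$ such that, in each $G\in\mathcal G$, every subgraph with no loop of length at most $g$ has at most $\eta N$ independent loops.*

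*Proof.* Assume 1, and cut $G$ into blocks of size at most $K$ with few crossing edges. Deleting one endpoint of each crossing edge gives 2. Proposition 1 gives 3 and 4. The sum $F'$ of the block free energies gives 5. A subgraph with no loop of length at most $K$ becomes a forest when the crossing edges are removed, which gives 6.

Assume 2, and root the junction tree. Choose a lowest node whose subtree contains more than $K$ remaining variables. Delete the variables of that node, and set aside the other variables of its subtree. The latter form components of size at most $K$. Repeat until at most $K$ variables remain. There are at most $N/K$ rounds, so $\varphi_K(G)\le D(\eta+k/K)$. This proves 1.

Finally, suppose that 1 fails. Then there is $\varepsilon\in(0,1]$ such that for every $K$ some $G\in\mathcal G$ has $\varphi_K(G)\ge\varepsilon$. Theorem 7 contradicts 3 and 4. Proposition 8 with $\beta=2/\delta$ contradicts 5.

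For 6, regard the skeleton of Proposition 4 as a subgraph of $G$. It has at least $m-h\ge u^{-11}N$ independent loops. The links on any one of its loops form a nonempty closed trail in the quotient, so there are more than $g$ of them. This contradicts 6. ∎

Taking $R$ to be all nonempty sets of at most $k$ variables, the proof of Theorem 7 gives an additive gap $\delta N$ for the Sherali–Adams relaxation. For subgraph-closed classes of bounded degree, the sufficient condition of [17] is equivalent to hyperfiniteness (Lemma 1.4 and Theorem 1.6 there). On such classes it is therefore necessary for convergence of that hierarchy, even when only two-valued variables are allowed. Likewise, the implication from 5 to 1 is a converse, for the Ising free energy, to the principle that global quantities can be estimated locally on hyperfinite graphs (cf. [14]).

The lower bounds extend to variables with $q$ states. One maps the states onto $\{-1,1\}$ and replaces $\ln2$ by $\ln q$. They also apply to models with larger interaction sets, since these include the pairwise models on their interaction graph.

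Three questions remain open. The exponents in Theorem 7 are unlikely to be optimal. We have not characterized classes of unbounded degree. Lastly, for the global minimum of a non-convex approximation, the temperature at which we prove failure depends on the approximation through $s_-$. It would be interesting to know whether one temperature suffices for all of them, as it does under the convexity condition and in Proposition 8.

## References

[1] I. Benjamini, M. Fraczyk and G. Kun, "*Expander Spanning Subgraphs with Large Girth*," arXiv:2012.15502.

[2] I. Benjamini, R. Lyons, Y. Peres and O. Schramm, "*Uniform Spanning Forests*," Ann. Probab. **29**, 2001, pp. 1–65.

[3] L. Bowen, D. Hoff and A. Ioana, "*von Neumann's Problem and Extensions of Non-Amenable Equivalence Relations*," Groups Geom. Dyn. **12**, 2018.

[4] M. Charikar, K. Makarychev and Y. Makarychev, "*Integrality Gaps for Sherali–Adams Relaxations*," Proc. STOC, 2009.

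[5] G. Elek, "*The Combinatorial Cost*," Enseign. Math. **53**, 2007.

[6] W. Fernandez de la Vega and C. Kenyon-Mathieu, "*Linear Programming Relaxations of Maxcut*," Proc. SODA, 2007.

[7] D. Gaboriau and R. Lyons, "*A Measurable-Group-Theoretic Solution to von Neumann's Problem*," Invent. Math. **177**, 2009, pp. 533–540.

[8] S. Goel, R. Montenegro and P. Tetali, "*Mixing Time Bounds via the Spectral Profile*," Electron. J. Probab. **11**, 2006.

[9] V. Jain, F. Koehler and A. Risteski, "*Mean-Field Approximation, Convex Hierarchies, and the Optimality of Correlation Rounding: A Unified Perspective*," arXiv:1808.07226.

[10] K. Jung and D. Shah, "*Local Algorithms for Approximate Inference in Minor-Excluded Graphs*," Proc. NIPS, 2007.

[11] R. Kikuchi, "*A Theory of Cooperative Phenomena*," Phys. Rev. **81**, 1951, pp. 988–1003.

[12] G. Kun, "*Expanders Have a Spanning Lipschitz Subgraph with Large Girth*," arXiv:1303.4982.

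[13] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[14] I. Newman and C. Sohler, "*Every Property of Hyperfinite Graphs Is Testable*," SIAM J. Comput. **42**, 2013.

[15] P. Pakzad and V. Anantharam, "*Minimal Graphical Representation of Kikuchi Regions*," Proc. Allerton Conference, 2002.

[16] A. Risteski, "*How to Calculate Partition Functions Using Convex Programming Hierarchies: Provable Bounds for Variational Methods*," arXiv:1607.03183.

[17] M. Romero, M. Wrochna and S. Živný, "*Treewidth-Pliability and PTAS for Max-CSPs*," Proc. SODA, 2021; arXiv:1911.03204, version of October 2020.

[18] A. G. Schlijper, "*Exact Variational Methods and Cluster-Variation Approximations*," J. Stat. Phys. **35**, 1984.

[19] N. N. Vorob'ev, "*Consistent Families of Measures and Their Extensions*," Theory Probab. Appl. **7**, 1962, pp. 147–163.

[20] D. B. Wilson, "*Generating Random Spanning Trees More Quickly than the Cover Time*," Proc. STOC, 1996.

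[21] J. S. Yedidia, W. T. Freeman and Y. Weiss, "*Constructing Free-Energy Approximations and Generalized Belief Propagation Algorithms*," IEEE Trans. Inform. Theory **51**, 2005, pp. 2282–2312.
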